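# On a Short Proof of Concentration for the Median of Incomplete U-Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Median-of-means (MoM) converts a variance bound into a deviation bound of sub-Gaussian type. For pairwise kernels, Laforgue et al. (2019) proposed the median-of-*incomplete*-U-Statistics (MoIU), whose blocks are random lists of pairs and may overlap. Hieu and Ledent (2026) proved that it attains the rate $O(n^{-1/2})$ by decomposing a conditional failure probability into U-Statistics of many different orders. We give a short proof that needs no decomposition and no theory of U-Statistics. We form one product over all possible blocks, bound its mean by Hölder's inequality, and apply Markov's inequality. This recovers their main theorem for the same parameters, with two of its three error terms removed. The same argument covers sampling without replacement within blocks, the geometric median, and their Bernstein refinement.

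## 1. Introduction

Median-of-means estimates the mean $\mu$ of $n$ i.i.d. observations of variance $\sigma^2$ by splitting them into about $\log(1/\delta)$ disjoint blocks and reporting the median of the block averages. With probability at least $1-\delta$,

$$|\widehat\mu_{\rm MoM}-\mu|\lesssim\sigma\sqrt{\frac{\log(1/\delta)}{n}}$$

(Nemirovsky and Yudin, 1983; Devroye et al., 2016). The proof is easy because disjoint blocks fail independently.

Laforgue et al. (2019) introduced variants for pairwise kernels in which this independence is lost. Let $S_n=(X_1,\dots,X_n)$ be an i.i.d. sample in a space $\mathcal Z$, and let $h:\mathcal Z\times\mathcal Z\to\mathbb R$ satisfy $\mathbb E[h(X_1,X_2)^2]<\infty$. Write

$$\theta\triangleq\mathbb E[h(X_1,X_2)],\qquad \sigma^2\triangleq\mathrm{Var}(h(X_1,X_2)),\qquad \Lambda_n\triangleq\{(i,j):1\le i<j\le n\}.$$

A *block* is a list of $M$ pairs from $\Lambda_n$. Draw $K$ blocks $\mathbf J_1,\dots,\mathbf J_K$ uniformly from $\Lambda_n^M$, independently of one another and of $S_n$, and set

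$$\widehat\theta_{\rm MoIU}\triangleq\mathrm{med}(U_{\mathbf J_1},\dots,U_{\mathbf J_K}),\qquad U_{\mathbf J}\triangleq\frac1M\sum_{(i,j)\in\mathbf J}h(X_i,X_j).\tag{1}$$

Whether this estimator attains the square-root rate was left open until the following result.

**Theorem 1.1 (cf. Hieu and Ledent, 2026, Theorem 3.1).** Fix $\delta\in(0,1)$ and $\tau\in(0,\frac12)$. If

$$n\ge\frac{9\log(2/\delta)}{2\tau^2},\qquad K\ge\frac{\log(2/\delta)}{2(\frac12-\tau)^2},\qquad M=\left\lfloor\frac{2n\tau^2}{9\log(2/\delta)}\right\rfloor,$$

then, with probability at least $1-\delta$,

$$|\widehat\theta_{\rm MoIU}-\theta|\le\sqrt{\frac{12\sigma_1^2}{n\tau}+\frac{6\sigma_2^2}{\tau n(n-1)}+\frac{27\sigma^2\log(2/\delta)}{n\tau^3}},\tag{2}$$

where $\sigma_1^2\triangleq\mathrm{Var}(\mathbb E[h(X_1,X_2)\mid X_1])$ and $\sigma_2^2\triangleq\sigma^2-2\sigma_1^2$.

The original proof follows a two-stage plan of Laforgue et al. First, for most samples, only a small fraction of all possible blocks are inaccurate. Second, given such a sample, a binomial tail bound shows that most of the $K$ drawn blocks are accurate.

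The difficulty is in the first stage. Hieu and Ledent sort the blocks by the set of indices they use, and write the inaccurate fraction as a convex combination of U-Statistics of orders $2,\dots,2M$. They bound the moment generating function of each through Hoeffding's average over permutations, recombine these bounds, and optimize a Chernoff parameter.

We keep the two stages and replace the proof of the first. Beyond Hölder's and Markov's inequalities, the only bound we quote for Theorem 1.1 is the binomial tail bound in the second stage.

## 2. Problem Formulation

**Setting**: Let $\mathcal B$ be the set of all possible blocks and $N\triangleq|\mathcal B|$. Theorem 1.1 concerns $\mathcal B=\Lambda_n^M$. We also allow $\mathcal B$ to be the set of lists of $M$ *distinct* pairs, which describes sampling without replacement within each block. In both cases, $\mathbf J_1,\dots,\mathbf J_K$ in (1) are independent and uniform on $\mathcal B$.

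The kernel need not be symmetric. A median is any measurably chosen number with at least half of the values at or above it and at least half at or below it.

Let $\eta(\mathbf J)\subseteq\{1,\dots,n\}$ be the set of indices occurring in $\mathbf J$. For $\varepsilon>0$, call $\mathbf J$ *bad* if $|U_{\mathbf J}-\theta|>\varepsilon$, and define

$$W_n^\varepsilon\triangleq\frac{\#\{\mathbf J\in\mathcal B:\mathbf J\text{ is bad}\}}{N},\qquad v\triangleq\frac1N\sum_{\mathbf J\in\mathcal B}\mathbb E\big[(U_{\mathbf J}-\theta)^2\big].$$

Thus $W_n^\varepsilon$ depends only on the sample, and $v$ is the mean squared error of one random block.

**The Challenge**: We need $W_n^\varepsilon<\tau$ with probability at least $1-\delta/2$, for blocks of size $M$ proportional to $n/\log(2/\delta)$. One observation affects at most a fraction $2M/n$ of the blocks. McDiarmid's inequality turns this fact into an exponent of order $n/M^2$, which is too small. We show that Hölder's inequality turns the same fact into an exponent of order $n/M$.

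## 3. Main Results

Table 1 lists the results of Hieu and Ledent (2026) that we recover.

| Setting | Their result | Follows from |
|---|---|---|
| Pairs drawn with replacement | Theorem 3.1 | Theorem 3.1 below |
| Without replacement within blocks | Theorem 3.2 | Theorem 3.1 below |
| Geometric median | Theorem 3.4 | Theorem 3.2 below |
| Dependence $O(\tau^{-1})$ on the margin | Theorem 4.1 | Corollary 4.1 below |

*Table 1: Summary of results. All four rest on Proposition 3.1.*

### 3.1 Univariate Case

The next proposition is the whole first stage. The coordinate-by-coordinate use of Hölder's inequality in its proof is the argument of Finner (1992), which we write out in full.

**Proposition 3.1.** Let $\tau,\varepsilon>0$ satisfy $\varepsilon^2\ge3v/\tau$. Then

$$\boxed{\ \mathbb P(W_n^\varepsilon\ge\tau)\le\exp\left(-\frac{n\tau}{6M}\right).\ }$$

**Proof.** By symmetry, every index occurs in the same number $d$ of blocks. A block contains at most $2M$ indices, so $nd\le2MN$. Put

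$$r\triangleq\frac{\tau N}{3d}\ge\frac{n\tau}{6M},\qquad f_{\mathbf J}\triangleq1+\frac{(U_{\mathbf J}-\theta)^2}{\varepsilon^2},\qquad F\triangleq\prod_{\mathbf J\in\mathcal B}f_{\mathbf J}^{1/d}.$$

Let $\mathbb E_i$ denote integration over $X_i$ with the other observations held fixed. Only the $d$ factors with $i\in\eta(\mathbf J)$ can depend on $X_i$. Hölder's inequality for these $d$ factors, with all exponents equal to $d$, gives

$$\mathbb E_i\prod_{\mathbf J}f_{\mathbf J}^{1/d}\le\prod_{\mathbf J}(\mathbb E_if_{\mathbf J})^{1/d}.$$

Each $\mathbb E_if_{\mathbf J}$ is again a $[1,\infty]$-valued function of the observations indexed by $\eta(\mathbf J)$. We may therefore apply this step for $i=1,\dots,n$ in turn. Since the observations are independent and $1+x\le e^x$, we obtain

$$\mathbb EF\le\prod_{\mathbf J}(\mathbb Ef_{\mathbf J})^{1/d}\le\exp\left(\frac{Nv}{d\varepsilon^2}\right)\le e^r.\tag{3}$$

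Every $f_{\mathbf J}$ is at least $1$, and it is at least $2$ when $\mathbf J$ is bad. Hence $W_n^\varepsilon\ge\tau$ forces $F\ge2^{\tau N/d}=8^r$. By Markov's inequality and $8>e^2$, this has probability at most $(e/8)^r\le e^{-r}$. $\square$

Two routine steps remain: a bound on $v$ (Appendix A) and the binomial stage (Appendix B). They give the following theorem.

**Theorem 3.1.** Fix $\delta\in(0,1)$ and $\tau\in(0,\frac12)$, and suppose that

$$1\le M\le\frac{n\tau}{6\log(2/\delta)},\qquad K\ge\frac{\log(2/\delta)}{2(\frac12-\tau)^2}.$$

Under either sampling scheme, with probability at least $1-\delta$,

$$|\widehat\theta_{\rm MoIU}-\theta|\le\sqrt{\frac{6\sigma^2}{\tau(M+1)}}.\tag{4}$$

**Proof of Theorem 1.1.** Let $x=2n\tau^2/(9\log(2/\delta))$, so that $M=\lfloor x\rfloor$. The assumption on $n$ gives $M\ge1$, and $\tau<\frac12$ gives $M\le n\tau/(9\log(2/\delta))$. Thus Theorem 3.1 applies. Since $M+1>x$,

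$$\frac{6\sigma^2}{\tau(M+1)}\le\frac{27\sigma^2\log(2/\delta)}{n\tau^3}.$$

This is the last term under the root in (2). The other two terms sum to $\frac{12(n-2)\sigma_1^2+6\sigma^2}{\tau n(n-1)}\ge0$, so (2) follows. $\square$

**Remark 3.1.** This deduction is valid for both choices of $\mathcal B$. It therefore also proves Theorem 3.2 of Hieu and Ledent (2026), which is the bound (2) for sampling without replacement within blocks.

### 3.2 Multivariate Extension

Now let $h$ take values in $\mathbb R^p$, with mean $\Theta$ and $\zeta^2\triangleq\mathbb E\|h(X_1,X_2)-\Theta\|_2^2<\infty$. Let $\widehat\Theta_{\rm MoIU}$ be a geometric median of the block averages, that is, a minimizer of $z\mapsto\sum_{k=1}^K\|z-U_{\mathbf J_k}\|_2$.

**Theorem 3.2.** Fix $\delta\in(0,1)$ and $0<\tau<\alpha<\frac12$, and put $C_\alpha\triangleq(1-\alpha)/\sqrt{1-2\alpha}$. Suppose that

$$1\le M\le\frac{n\tau}{6\log(2/\delta)},\qquad K\ge\frac{\log(2/\delta)}{2(\alpha-\tau)^2}.$$

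Under either sampling scheme, with probability at least $1-\delta$,

$$\|\widehat\Theta_{\rm MoIU}-\Theta\|_2\le C_\alpha\sqrt{\frac{6\zeta^2}{\tau(M+1)}}.$$

The proof is in Appendix C. Choosing $M$ as in Theorem 1.1 recovers Theorem 3.4 of Hieu and Ledent (2026), again with only its last error term.

## 4. Sharper Constants without Bernstein

To improve the dependence on $\tau$ from $\tau^{-3/2}$ to $\tau^{-1}$, Hieu and Ledent give a second and considerably longer argument. It bounds the variance of every kernel in their decomposition, using two stochastic dominance lemmas, and then applies Bernstein's method. The exponent in Proposition 3.1 is already linear in $\tau$, so here the improvement is a substitution.

**Corollary 4.1.** Let $\delta,\tau,K$ be as in Theorem 3.1 and let $0<c\le\frac16$. If $n\ge\log(2/\delta)/(c\tau)$ and $M=\lfloor cn\tau/\log(2/\delta)\rfloor$, then, with probability at least $1-\delta$,

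$$|\widehat\theta_{\rm MoIU}-\theta|\le\sqrt{\frac6c\cdot\frac{\sigma^2\log(2/\delta)}{n\tau^2}}.$$

**Proof.** The hypotheses of Theorem 3.1 hold. Insert $M+1>cn\tau/\log(2/\delta)$ into (4). $\square$

The value $c=9/56$ gives exactly the parameters of their Theorem 4.1. Its constant $88$ becomes $112/3$, and its other two terms, whose sum is nonnegative as before, disappear. The value $c=1/6$ gives the error bound $\frac{6\sigma}{\tau}\sqrt{\log(2/\delta)/n}$.

## 5. Related Works

**U-Statistics and Incomplete U-Statistics**: Incomplete U-Statistics go back to Blom (1976). Maurer (2022) and Ke (2026) prove exponential bounds for them when the kernel is bounded or sub-Gaussian. The argument of Hieu and Ledent (2026) is the only earlier proof of Theorem 1.1 that we know.

That argument can be abbreviated by padding each $\eta(\mathbf J)$ to $2M$ indices. For symmetric $h$, this makes $W_n^\varepsilon$ a single U-Statistic, to which the inequality of Hoeffding (1963, Section 5) applies. Written out, this route still needs an auxiliary symmetric kernel, the representation by permutations, Jensen's inequality and an optimized exponential moment bound. It also needs a separate Chebyshev bound on $\mathbb EW_n^\varepsilon$. Proposition 3.1 uses none of these steps.

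**Product Inequalities**: The first inequality in (3) is a case of the theorem of Finner (1992), which extends that of Loomis and Whitney (1949). Its use for concentration is also known. Gavinsky et al. (2015) proved Chernoff bounds for *read-$k$ families*, in which each independent variable affects at most $k$ of the functions. Derivations from Hölder-type inequalities appear in Wang et al. (2014) and Duppala et al. (2023); see also Pelekis et al. (2015, Theorem 2.8). Ai et al. (2026) use a related product inequality for finite-population U-Statistics.

Proposition 3.1 is a variant of these bounds, and we claim no new concentration principle. Our contribution is to observe that the family of *all possible* blocks is read-$d$ with $N/d\ge n/(2M)$, and to apply the product inequality directly to $1+(U_{\mathbf J}-\theta)^2/\varepsilon^2$. This choice merges the Chebyshev and Chernoff steps and leaves nothing to optimize.

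**Robust Estimation**: Joly and Lugosi (2016) studied medians of U-Statistics built from a fixed partition of the sample. Random blocks, and the split at the margin $\tau$ used in Appendix B, come from Laforgue et al. (2019). Products of quadratic factors, whose means involve only two moments, are familiar from Catoni (2012). The property of the geometric median used in Appendix C is due to Minsker (2015).

## 6. Conclusion

The square-root rate of MoIU follows from one count: each observation occurs in at most a fraction $2M/n$ of the possible blocks. Hölder's and Markov's inequalities turn this count into an exponential bound on the fraction of bad blocks. That one bound yields both the main theorem of Hieu and Ledent and its Bernstein refinement, with smaller error terms. We have not revisited their lower bounds or their theorem on sampling without replacement *across* blocks, where the second stage is no longer binomial.

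## Appendix A. Variance Calculation

**Lemma A.1.** If $n\ge4(M+1)$, then $v\le2\sigma^2/(M+1)$ under either sampling scheme.

**Proof.** For a pair $P=(i,j)$, write $g_P=h(X_i,X_j)-\theta$. If $P$ and $Q$ share no index, then $\mathbb E[g_Pg_Q]=0$ by independence. In all cases $\mathbb E[g_Pg_Q]\le\sigma^2$, by Cauchy–Schwarz.

Let $(P_1,\dots,P_M)$ be uniform on $\mathcal B$ and independent of $S_n$. Any pair shares an index with $2n-4$ other pairs. So for $a\ne b$, the probability that $P_a$ and $P_b$ share an index is $(2n-3)/\binom n2$ with replacement, and $(2n-4)/(\binom n2-1)$ without. Both are at most $4/n\le1/(M+1)$. Therefore

$$v=\frac1{M^2}\sum_{a,b=1}^M\mathbb E[g_{P_a}g_{P_b}]\le\frac{\sigma^2}{M}\left(1+\frac{M-1}{M+1}\right)=\frac{2\sigma^2}{M+1}.\qquad\square$$

## Appendix B. Proof of Theorem 3.1

We use the binomial tail bound (Hoeffding, 1963, Theorem 1): if $B\sim\mathrm{Bin}(K,w)$ and $w\le\tau<\alpha$, then

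$$\mathbb P(B\ge\alpha K)\le e^{-2K(\alpha-\tau)^2}.\tag{5}$$

**Proof.** If $\sigma=0$, every $U_{\mathbf J}$ equals $\theta$ almost surely and the claim holds. Otherwise, let $\varepsilon>0$ be the right-hand side of (4).

The assumption on $M$ gives $n\ge12M\log2>8M\ge4(M+1)$. Hence $\varepsilon^2\ge3v/\tau$ by Lemma A.1, and Proposition 3.1 applies.

Given $S_n$, the number of bad blocks among $\mathbf J_1,\dots,\mathbf J_K$ has distribution $\mathrm{Bin}(K,W_n^\varepsilon)$. If the median is farther than $\varepsilon$ from $\theta$, this number is at least $K/2$. Applying (5) with $\alpha=\frac12$ on the event $\{W_n^\varepsilon<\tau\}$, and Proposition 3.1 to its complement, we get

$$\mathbb P\big(|\widehat\theta_{\rm MoIU}-\theta|>\varepsilon\big)\le e^{-2K(\frac12-\tau)^2}+e^{-n\tau/(6M)}\le\frac\delta2+\frac\delta2.\qquad\square$$

## Appendix C. Proof of Theorem 3.2

We use Lemma 2.1 of Minsker (2015). Let $z_*$ be a geometric median of points $z_1,\dots,z_K$ in a Hilbert space, and let $\alpha\in(0,\frac12)$ and $\varepsilon>0$. If $\|z_*-z\|>C_\alpha\varepsilon$, then $\|z_k-z\|>\varepsilon$ for at least $\alpha K$ indices $k$.

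**Proof.** We may assume $\zeta>0$. Set $\varepsilon^2=6\zeta^2/(\tau(M+1))$, and replace $|U_{\mathbf J}-\theta|$ by $\|U_{\mathbf J}-\Theta\|_2$ in the definitions of bad blocks, $v$ and $f_{\mathbf J}$. The proof of Proposition 3.1 is unchanged. The proof of Lemma A.1 holds with $\langle g_P,g_Q\rangle$ in place of $g_Pg_Q$ and $\zeta^2$ in place of $\sigma^2$. As in Appendix B, it follows that $\mathbb P(W_n^\varepsilon\ge\tau)\le\delta/2$.

By Minsker's lemma, an error larger than $C_\alpha\varepsilon$ requires at least $\alpha K$ of the drawn blocks to be bad. Given a sample with $W_n^\varepsilon<\tau$, inequality (5) bounds the probability of this by $e^{-2K(\alpha-\tau)^2}\le\delta/2$. Adding the two probabilities proves the theorem. $\square$
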